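\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\usepackage[round,authoryear,comma]{natbib}
\usepackage{times}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\M}{\mathcal M}
\newcommand{\eps}{\varepsilon}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{Greedy Walks and Cluster Trees:\\
A Short Proof of Convergence in Merge Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The merge distortion metric measures how far a hierarchical clustering of a
sample is from the cluster tree of the sampled density. Eldridge, Belkin and
Wang introduced it and proved convergence theorems for robust single linkage
and for split-tree clustering on manifolds. Their proofs draw on the earlier
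finite-sample theory of these algorithms.

In this paper we prove both theorems directly. We first show that the required
lower bound on merge heights can be checked near one point at a time. For the
split tree this is immediate, because nearby samples form a clique. For robust
single linkage we show that a sample of high enough density has a neighbor
closer to any chosen target, and this gives the lower and the upper bound
alike. The probabilistic input is a binomial tail estimate. No VC theory,
separating sets or covering numbers are needed.

The argument also gives more. Robust single linkage converges almost surely,
for every continuous density vanishing at infinity and every connection
parameter $\alpha>0$.
\end{abstract}

\section{Introduction}

The connected components of the superlevel sets of a density form a tree, and
a basic statistical question about a hierarchical clustering algorithm is
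whether it recovers this tree from samples. The criterion of \citet{H81} asks
that disjoint clusters be told apart in the limit. \citet{EBW15} proposed a
stronger one, convergence in \emph{merge distortion}: the height at which two
samples merge should be nearly correct for all pairs at once. After
characterizing it by two properties, uniform \emph{minimality} and
\emph{separation}, they established it for robust single linkage (their
Theorem~7). For split-tree clustering they established it up to an error
proportional to the connection radius (their Theorem~8).\footnote{We use the
numbering of the arXiv version.}

Their proof of the first theorem has several layers. It takes three results
from \citet{CDKL14}: a VC bound for balls and half-balls, a separation lemma
based on thickened separating sets, and a connectedness theorem which builds a
graph path along a continuous one. A further lemma converts radii into heights.
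The conclusions, obtained for fixed clusters, are then made uniform by assuming
that each superlevel set has finitely many components. Their proof of the
second theorem projects paths onto the sample, and uses a sampling theorem of
\citet{CGOS13} together with Riemannian volume comparison.

We replace these ingredients by two lemmas, both proved in full.
Lemma~\ref{lem:local} says that minimality is a local property, so the shape and
number of the clusters play no role. Lemma~\ref{lem:greedy} says that in the
graph of robust single linkage, a walk can step closer to its target as long as
the density stays high. A step depends on only two samples, the current point
and the target, so a union bound over pairs suffices. A walk between nearby
samples cannot stray, which gives minimality. A walk inside a cluster replaces
long edges by short ones, which gives separation.

Theorems~\ref{thm:rsl} and~\ref{thm:split} below contain the two convergence
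theorems. The second carries a restriction on the radius which is used in the
original proof but missing from the original statement;
Appendix~\ref{apx:reach} shows that it cannot be dropped. Like the original
statements, ours are asymptotic and give no explicit sample size.

\paragraph{Previous work.}
Robust single linkage is due to \citet{CD10}. Their analysis, extended by
\citet{CDKL14} and translated by \citet{EBW15}, is the closest to ours, and we
borrow their half-ball computation, which accounts for the constant $\sqrt2$.
\citet{KL11} control nearest neighbor radii by Chernoff bounds at the sample
points. \citet{BNRSW13} avoid VC bounds by considering balls centered at the
samples and at the points of a net. Connecting samples through a chain of
overlapping balls is a standard device, used there and by \citet{MHL09} and
\citet{CGOS13}. Replacing the edges of a graph by short curves is a step in the
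split-tree proof of \citet{EBW15}, and we keep it.

Later work treats other estimators. \citet{KCBRW16} show that between the trees
of two continuous densities, merge distortion equals the $L_\infty$ distance.
\citet{J17} analyzes Quick Shift through minimality and separation,
\citet{WLR19} obtain rates for DBSCAN from uniform bounds on kernel estimates,
and \citet{RS24} prove consistency of a related family of linkage algorithms in
an interleaving distance.

Always moving closer to the destination is known in wireless networks as greedy
routing \citep{KK00}, and \citet{WYYJ06} study the radius at which it succeeds
on random points. What we add is its use for both bounds on the merge height,
together with the local reduction which makes it applicable to clusters of any
shape.

\section{Preliminaries and definitions}

Let $\X$ be $\R^d$ or a compact submanifold of $\R^d$. Throughout, $f$ is a
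continuous probability density on $\X$ such that $\{f\ge\lambda\}$ is compact
for every $\lambda>0$. When $\X=\R^d$ this says that $f$ vanishes at infinity.
In either case $f$ is uniformly continuous and has a maximum $\Lambda$.

The sample $X_n=\{x_1,\dots,x_n\}$ consists of the first $n$ terms of an i.i.d.\
sequence with density $f$; its points are almost surely distinct. A statement
holds \emph{eventually} if, with probability one, it holds for all large $n$.
Finitely many statements which hold eventually also hold together eventually.
A fixed nonempty open set on which $f>0$ eventually contains a sample.

\begin{definition}[Cluster tree]
A \emph{cluster tree} on $S\subset\X$ is a family of subsets of $S$, called
clusters, which includes the \emph{root} $S$ and in which any two members are
nested or disjoint. The \emph{height} of a cluster $C$ is $h(C)=\inf_C f$. The
\emph{density cluster tree} consists of $\X$ and the connected components of the
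sets $\{f\ge\lambda\}$, $\lambda\ge0$.
\end{definition}

As in \citet{EBW15}, heights are measured by the true density, even in a tree
computed from the sample.

\begin{definition}[Merge height and merge distortion]
The \emph{merge height} of two points is the supremum of the heights of the
clusters containing both. This is the height of the smallest such cluster
whenever there is one. Write $m$ for the merge height in the density cluster
tree, and $\hat m$ for that in a given cluster tree on $X_n$. The \emph{merge
distortion} between the two trees is
\[
  \Delta_n=\max_{x,y\in X_n}|\hat m(x,y)-m(x,y)|.
\]
\end{definition}

Both merge heights lie between $h(\X)\ge0$ and $\Lambda$. We will use two more
facts:
\begin{align}
  m(x,y)&\ge\inf\nolimits_S f
    &&\text{if $S\subset\X$ is connected and $x,y\in S$},\label{eq:conn}\\
  \hat m(x,z)&\ge\min\{\hat m(x,y),\hat m(y,z)\}
    &&\text{for $x,y,z\in X_n$}.\label{eq:ultra}
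\end{align}
The first holds because $S$ lies in one component of $\{f\ge\inf_S f\}$. The
second holds because any two clusters containing $y$ are nested.

\section{Minimality and separation}

In this section we express the two consistency properties as one-sided bounds
on $\hat m-m$, and then show that the lower bound is local.

\paragraph{Two inequalities.}
Let $\delta>0$. Call the tree on $X_n$ \emph{$\delta$-minimal} if
$\hat m(x,y)\ge\lambda-\delta$ whenever samples $x,y$ share a component of some
$\{f\ge\lambda\}$. Call it \emph{$\delta$-separated} if
$\hat m(x,y)<\mu+\delta$ whenever $x,y$ lie in disjoint clusters $A,B$ of $f$
which merge at height $\mu$. Here $\mu$ is the supremum of the heights of the
clusters containing $A\cup B$. Uniform minimality and uniform separation require
these properties for each $\delta$ and all large $n$.

The following condenses Theorems~3 and~4 of \citet{EBW15} and their proofs. It
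explains our terminology, but nothing later depends on it.

\begin{proposition}
The tree is $\delta$-minimal if and only if $\hat m\ge m-\delta$ on all pairs of
samples, and $\delta$-separated if and only if $\hat m<m+\delta$ on all pairs.
Hence uniform minimality and separation together are equivalent to
$\Delta_n\to0$.
\end{proposition}

\begin{proof}
The number $m(x,y)$ is the supremum of the levels at which $x,y$ share a
component, unless there is no such level, in which case
$m(x,y)=h(\X)\le\hat m(x,y)$. This gives the first claim.

If $x,y$ lie in disjoint clusters $A,B$, then every cluster containing $x,y$
contains $A\cup B$, so $\mu=m(x,y)$. For any other pair, the component of $x$ in
$\{f\ge f(x)\}$ and that of $y$ in $\{f\ge f(y)\}$ are nested, so
$m(x,y)\ge\min\{f(x),f(y)\}\ge\hat m(x,y)$. This gives the second.
\end{proof}

\paragraph{From local to global.}
In the next lemma the neighborhoods do not depend on $n$. For this reason we
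never have to estimate their number or their volume.

\begin{lemma}[Minimality is local]\label{lem:local}
Let $\delta>0$. Suppose that every $z\in\X$ with $f(z)\ge\delta$ has an open
neighborhood $U$ such that, eventually,
\begin{equation}\label{eq:local}
  \hat m(x,y)\ge\sup\nolimits_U f-\delta\qquad\text{for all }x,y\in U\cap X_n.
\end{equation}
Then, eventually, $\hat m\ge m-\delta$ on all pairs of samples.
\end{lemma}

\begin{proof}
Shrink the neighborhoods so that $f>0$ on them, and choose finitely many which
cover the compact set $\{f\ge\delta\}$. Eventually all of these satisfy
\eqref{eq:local}, and any two which overlap share a sample.

Let $A$ be a cluster of $f$ containing samples $x,y$. We must show that
$\hat m(x,y)\ge h(A)-\delta$. This is clear if $A=\X$ or $h(A)<\delta$.
Otherwise $A$ is connected and is covered by the chosen sets. Hence there is a
chain $U_1,\dots,U_\ell$ of them, each meeting $A$ and overlapping the next,
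with $x\in U_1$ and $y\in U_\ell$. Each has $\sup_{U_i}f\ge h(A)$. Pick a sample
in each $U_i\cap U_{i+1}$, and apply \eqref{eq:local} and \eqref{eq:ultra} along
the chain.
\end{proof}

\section{Convergence of robust single linkage}

Let $\X=\R^d$. Write $B(x,r)$ for a closed ball and $v_d$ for the volume of the
unit ball. Robust single linkage has parameters $k=k(n)$ and $\alpha>0$. For
each $r\ge0$ it builds a graph $G_r$. The vertices are the samples $x$ for which
$B(x,r)$ contains at least $k$ samples, counting $x$. Two vertices are adjacent
if their distance is at most $\alpha r$. These graphs increase with $r$, and
their components are the clusters.

Fix $\alpha$. Put $\beta=1/2$ if $\alpha\ge\sqrt2$, and $\beta=(\alpha/2)^d$
otherwise. For an accuracy $\eps>0$, our condition on $k$ is
\begin{equation}\label{eq:k}
  k/n\to0,\qquad
  k-1\ge\max\{24\Lambda^2/\eps^2,\ 8/\beta\}\,\log n
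  \quad\text{for all large $n$}.
\end{equation}

We use the Chernoff bound in the following form \citep[Theorem~2.1]{JLR00}. Let
$N$ be binomial with mean $\nu$, and let $a>0$. Then $\Pr(N\ge a)$ when
$a\ge\nu$, and $\Pr(N\le a)$ when $a\le\nu$, are at most
\begin{equation}\label{eq:chernoff}
  \exp\left(-\frac{(a-\nu)^2}{2\max\{a,\nu\}}\right).
\end{equation}

\begin{lemma}[Greedy steps]\label{lem:greedy}
Assume \eqref{eq:k}. Fix $0<\lambda\le\Lambda$ and define $r=r(n)$ by
$(n-1)v_dr^d\lambda=k-1$, so that $r\to0$. Eventually:
\begin{enumerate}
\item[(a)] every vertex $x$ of $G_r$ has $f(x)>\lambda-\eps$;
\item[(b)] every sample $x$ with $f(x)\ge\lambda+\eps$ is a vertex of $G_r$, and
for each sample $y\ne x$ it has a neighbor $w$ in $G_r$ with
$\|w-y\|<\|x-y\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $n\ge3$ so large that the bound in \eqref{eq:k} holds and $f$ changes by at
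most $\eps/4$ over distances up to $\max\{1,\alpha\}r$. We exclude two kinds of
bad event.

\emph{A misplaced sample.} Call $x_i$ misplaced if it is a vertex although
$f(x_i)\le\lambda-3\eps/4$, or is not a vertex although
$f(x_i)\ge\lambda+3\eps/4$. Given $x_i$, the number of other samples in
$B(x_i,r)$ is binomial with mean $(k-1)\bar f/\lambda$, where $\bar f\le\Lambda$
is the average of $f$ on the ball. In the two cases we have
$\bar f\le\lambda-\eps/2$ and $\bar f\ge\lambda+\eps/2$, respectively. By
\eqref{eq:chernoff} with $a=k-1$, the probability that $x_i$ is misplaced is at
most $\exp(-(k-1)\eps^2/(8\lambda\Lambda))\le n^{-3}$.

\emph{An empty lens.} Condition on $x_i=x$ and $x_j=y$, where
$f(x)\ge\lambda+\eps$ and $\|x-y\|>\alpha r$, and consider the lens
\[
  L=\{w:\ \|w-x\|\le\alpha r,\ \|w-y\|<\|x-y\|\}.
\]
For $0<t\le\alpha r$, let $D_t$ be the open ball of radius $t$ whose center lies
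on the segment $[x,y]$ at distance $t$ from $x$. Its points are all closer to
$y$ than $x$ is. Thus $L$ contains $D_{\alpha r/2}$. If $\alpha\ge\sqrt2$, then
$L$ also contains the half of $D_r$ facing $x$, since that half lies within
$\sqrt2\,r$ of $x$. So $L$ has volume at least $\beta v_dr^d$. As $f\ge\lambda$
on $L$, the probability that $L$ contains no sample is at most
\[
  \exp\bigl(-(n-2)\beta v_dr^d\lambda\bigr)\le\exp(-\beta(k-1)/2)\le n^{-4}.
\]

Summing over $i$ and over pairs $(i,j)$, some bad event occurs with probability
at most $2n^{-2}$. By the Borel--Cantelli lemma, eventually none does. This
gives (a) and the first part of (b). For the second part, let $w=y$ if
$\|x-y\|\le\alpha r$, and otherwise let $w$ be a sample in $L$. Then
$\|w-x\|\le\alpha r$, so $f(w)\ge\lambda+3\eps/4$. Hence $w$ is a vertex, and it
is adjacent to $x$.
\end{proof}

Repeating the step in (b) with a fixed target $y$ produces a \emph{greedy walk}
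in $G_r$. The distance to $y$ decreases at each step and the sample is finite.
So the walk ends, either at $y$ or at a vertex where $f<\lambda+\eps$. We can now
prove convergence.

\begin{theorem}\label{thm:rsl}
Let $f$ be a continuous density on $\R^d$ vanishing at infinity, and let
$\alpha>0$. Under \eqref{eq:k}, robust single linkage eventually satisfies
$\Delta_n\le4\eps$. In particular, if $k/n\to0$ and $k/\log n\to\infty$, then
$\Delta_n\to0$ almost surely, and hence in probability.
\end{theorem}

\begin{proof}
Since $\Delta_n\le\Lambda$, we may assume $\eps\le\Lambda$.

\emph{Part I: minimality.} We check the hypothesis of Lemma~\ref{lem:local} with
$\delta=4\eps$. Given $z$ with $f(z)\ge4\eps$, choose $\sigma>0$ so that
$|f-f(z)|\le\eps$ on $B(z,3\sigma)$, and let $U$ be the open ball of radius
$\sigma$ about $z$. Apply Lemma~\ref{lem:greedy} with $\lambda=f(z)-2\eps$. For
samples $x,y\in U$, a greedy walk from $x$ toward $y$ stays in
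$B(y,2\sigma)\subset B(z,3\sigma)$. There $f\ge\lambda+\eps$, so the walk
reaches $y$. Thus $x$ and $y$ share a component of $G_r$, and (a) gives
\[
  \hat m(x,y)\ge\lambda-\eps\ge\sup\nolimits_U f-4\eps.
\]
Hence eventually $\hat m\ge m-4\eps$ on all pairs.

\emph{Part II: separation.} Apply Lemma~\ref{lem:greedy} with $\lambda=\eps$,
and take $n$ so large that $f$ changes by at most $\eps$ over distances up to
$\alpha r$. Let $C$ be a component of any $G_s$, and let $x,y\in C$. We show that
$m(x,y)\ge h(C)-2\eps$. For this we may assume $h(C)\ge2\eps=\lambda+\eps$.

There is a path in $G_r$ from $x$ to $y$ with all its vertices in $C$. If
$s\le r$, this is because $G_s\subset G_r$. If $s>r$, then $G_r\subset G_s$, so
a greedy walk from $x$ toward $y$ cannot leave $C$. Since $f\ge\lambda+\eps$ on
$C$, it reaches $y$. Drawing the edges of the path as segments gives a connected
set on which $f\ge h(C)-\eps$, and \eqref{eq:conn} applies. Maximizing over the
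clusters containing $x,y$, we get $\hat m\le m+2\eps$ on all pairs.

Finally, if $k/n\to0$ and $k/\log n\to\infty$, then \eqref{eq:k} holds for each
of $\eps=1,1/2,1/3,\dots$.
\end{proof}

\paragraph{Remark.}
Theorem~7 of \citet{EBW15} concerns compactly supported Lipschitz densities on
$\R^d$ with finitely many components at each level, and these are all covered.
(Taking the support as the root, in place of $\R^d$, changes no merge height.)
Its proof requires $\alpha\ge\sqrt2$, $k/n\to0$, and $k$ at least of order
$(\Lambda/\eps)^2d\log n$ for accuracy $\eps$. For such $\alpha$, condition
\eqref{eq:k} has no factor $d$, although the sample size at which the conclusion
takes hold still depends on $d$.

\section{Convergence of split-tree clustering}

Now let $\X=\M$ be a compact smooth submanifold of $\R^d$ with the induced
Riemannian metric. Let $f$ be a density supported on $\M$, by which we mean only
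that $f$ is not identically zero on any component of $\M$. Assume that $f$ is
$c$-Lipschitz for the geodesic distance, as it is if it is $c$-Lipschitz for the
Euclidean one.

The algorithm is given a radius $r>0$ and a density estimate $\tilde f_n$ on
$X_n$. Let $K^t$ be the graph on the samples with $\tilde f_n\ge t$, in which two
are adjacent if their Euclidean distance is at most $r$. The \emph{split-cluster
tree} consists of the components of all the graphs $K^t$, together with the root
$X_n$.

We need one standard geometric fact. The \emph{reach} $\rho>0$ of $\M$ is the
largest number such that every point at distance less than $\rho$ from $\M$ has
a unique nearest point in $\M$. On the points within $\rho/2$ of $\M$, the
nearest point map is $2$-Lipschitz \citep[Theorem~4.8(8)]{F59}. If $r\le\rho$,
projecting a segment therefore shows that the ends of any edge of $K^t$ are
joined by a curve in $\M$ of length at most $2r$.

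\begin{theorem}\label{thm:split}
Fix $0<r\le\rho$, and suppose that $\max_{X_n}|\tilde f_n-f|\to0$ almost surely.
Then the split-cluster tree satisfies $\limsup_n\Delta_n\le cr$ almost surely.
In particular, if $r=2\eps$, then eventually $\Delta_n\le(4c+1)\eps$.
\end{theorem}

\begin{proof}
Fix $\eta>0$. Eventually $|\tilde f_n-f|\le\eta$ on $X_n$.

\emph{Part I: minimality.} Given $z\in\M$, choose an open neighborhood $U$ of
diameter at most $r$ on which $|f-f(z)|\le\eta$. The samples in $U$ form a clique
in $K^{f(z)-2\eta}$. Every vertex of this graph has
$f\ge f(z)-3\eta\ge\sup_U f-4\eta$. By Lemma~\ref{lem:local}, eventually
$\hat m\ge m-4\eta$ on all pairs.

\emph{Part II: separation.} Let $x,y$ lie in a component $C$ of some $K^t$. Join
them by a path in $C$, and replace each edge by a curve in $\M$ of length at most
$2r$. Every point of these curves is within geodesic distance $r$ of $C$, so
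\eqref{eq:conn} gives $h(C)\le m(x,y)+cr$. It remains to consider the root. The
open set $\{0<f<h(\M)+\eta\}$ is nonempty, by the intermediate value theorem if
$h(\M)=0$ and trivially otherwise. So eventually
$h(X_n)\le h(\M)+\eta\le m(x,y)+\eta$ for all $x,y$.

Thus eventually $\Delta_n\le\max\{cr,4\eta\}$. Let $\eta\to0$ along a sequence.
\end{proof}

\paragraph{Remarks.}
If the error of $\tilde f_n$ tends to zero only in probability, read
``eventually'' as ``with probability tending to one'' in Lemma~\ref{lem:local}
and in the proof above. This gives $\Pr(\Delta_n\le cr+\eta)\to1$ for every
$\eta>0$. If edges are defined by geodesic distance, the short curves exist by
definition, and the same proof works for every $r>0$.

\begin{thebibliography}{99}

\bibitem[Balakrishnan et~al.(2013)]{BNRSW13}
S.~Balakrishnan, S.~Narayanan, A.~Rinaldo, A.~Singh, and L.~Wasserman.
Cluster trees on manifolds. In \emph{NIPS}, 2013. arXiv:1307.6515.

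\bibitem[Chaudhuri and Dasgupta(2010)]{CD10}
K.~Chaudhuri and S.~Dasgupta.
Rates of convergence for the cluster tree. In \emph{NIPS}, 2010.

\bibitem[Chaudhuri et~al.(2014)]{CDKL14}
K.~Chaudhuri, S.~Dasgupta, S.~Kpotufe, and U.~von Luxburg.
Consistent procedures for cluster tree estimation and pruning.
\emph{IEEE Transactions on Information Theory}, 60(12), 2014. arXiv:1406.1546.

\bibitem[Chazal et~al.(2013)]{CGOS13}
F.~Chazal, L.~J. Guibas, S.~Y. Oudot, and P.~Skraba.
Persistence-based clustering in Riemannian manifolds.
\emph{Journal of the ACM}, 60(6), 2013.

\bibitem[Eldridge et~al.(2015)]{EBW15}
J.~Eldridge, M.~Belkin, and Y.~Wang.
Beyond Hartigan consistency: Merge distortion metric for hierarchical
clustering. In \emph{COLT}, pages 588--606, 2015. arXiv:1506.06422.

\bibitem[Federer(1959)]{F59}
H.~Federer. Curvature measures.
\emph{Transactions of the American Mathematical Society}, 93:418--491, 1959.

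\bibitem[Hartigan(1981)]{H81}
J.~A. Hartigan. Consistency of single linkage for high-density clusters.
\emph{Journal of the American Statistical Association}, 76:388--394, 1981.

\bibitem[Janson et~al.(2000)]{JLR00}
S.~Janson, T.~{\L}uczak, and A.~Ruci\'nski. \emph{Random Graphs}. Wiley, 2000.

\bibitem[Jiang(2017)]{J17}
H.~Jiang. On the consistency of Quick Shift. In \emph{NIPS}, 2017.
arXiv:1710.10646.

\bibitem[Karp and Kung(2000)]{KK00}
B.~Karp and H.~T. Kung.
GPSR: Greedy perimeter stateless routing for wireless networks.
In \emph{MobiCom}, 2000.

\bibitem[Kim et~al.(2016)]{KCBRW16}
J.~Kim, Y.-C. Chen, S.~Balakrishnan, A.~Rinaldo, and L.~Wasserman.
Statistical inference for cluster trees. In \emph{NIPS}, 2016. arXiv:1605.06416.

\bibitem[Kpotufe and von Luxburg(2011)]{KL11}
S.~Kpotufe and U.~von Luxburg.
Pruning nearest neighbor cluster trees. In \emph{ICML}, 2011. arXiv:1105.0540.

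\bibitem[Maier et~al.(2009)]{MHL09}
M.~Maier, M.~Hein, and U.~von Luxburg.
Optimal construction of $k$-nearest neighbor graphs for identifying noisy
clusters. \emph{Theoretical Computer Science}, 410, 2009. arXiv:0912.3408.

\bibitem[Rolle and Scoccola(2024)]{RS24}
A.~Rolle and L.~Scoccola.
Stable and consistent density-based clustering via multiparameter persistence.
\emph{Journal of Machine Learning Research}, 25(258):1--74, 2024.

\bibitem[Wan et~al.(2006)]{WYYJ06}
P.-J. Wan, C.-W. Yi, F.~Yao, and X.~Jia.
Asymptotic critical transmission radius for greedy forward routing in wireless
ad hoc networks. In \emph{MobiHoc}, pages 25--36, 2006.

\bibitem[Wang et~al.(2019)]{WLR19}
D.~Wang, X.~Lu, and A.~Rinaldo.
DBSCAN: Optimal rates for density-based cluster estimation.
\emph{Journal of Machine Learning Research}, 20, 2019. arXiv:1706.03113.

\end{thebibliography}

\appendix

\section{The restriction on the radius}\label{apx:reach}

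Theorem~8 of \citet{EBW15} is stated for every $\eps>0$, but it is deduced from
their Lemma~2, which assumes $r<\rho/2$. With Euclidean edges, some restriction
of this kind is necessary.

Let $\eps=1/10$ and $r=2\eps$. Let $\M$ be a smooth simple closed curve in the
$(u,v)$-plane whose intersection with the strip $|u|\le2$ is
$[-2,2]\times\{0,\eps\}$. The function $f(u,v)=\frac12\max\{1-|u|,0\}$ is a
probability density on $\M$ with $c=1/2$. Take $\tilde f_n=f$.

Eventually there are samples $x$ and $y$, one on each segment, with
$|u|<\eps/2$. Their distance is less than $r$, so
$\hat m(x,y)=\min\{f(x),f(y)\}\ge1/2-\eps/4$. They lie in different components
of $\{f>0\}$, so $m(x,y)=0$. Hence eventually $\Delta_n\ge0.475$, while
$(4c+1)\eps=0.3$.

\end{document}
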